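\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Lemb}{L_{\mathrm{emb}}}
\newcommand{\Lread}{L_{\mathrm{read}}}

\title{Completeness of Wigner Bilinear Networks:\\ A Short Proof by Group Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Wigner bilinear networks, the nonlinearity of the DPA4 interatomic potential, are complete in their full-frame form: they approximate all continuous SO(3)-equivariant maps and represent the polynomial ones exactly.
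The existing proof expands a polynomial into trees of Clebsch--Gordan couplings and simulates each coupling with identities for Wigner matrices.
We give a proof that needs neither step.
With a fixed choice of zero--one input weights, a block rotates its input by $g^{-1}$, applies an arbitrary quadratic map, rotates back and averages over $g$.
One block therefore computes any equivariant quadratic map, a stack computes the tensor powers of the input, and an averaged linear readout completes the argument.
The Wigner matrices enter the calculation only through their unitarity.
The construction also has the least possible depth, $\lceil\log_2 n\rceil$ blocks for a polynomial of degree $n\ge2$.
\end{abstract}

\section{Introduction}

Rotation-equivariant neural networks commonly store their features in irreducible representations (irreps) of SO(3) and combine them by Clebsch--Gordan products~\cite{thomas,kondor}.
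Multiplying functions on the sphere is a cheaper alternative~\cite{luo}, but it misses the antisymmetric couplings, which vector-valued or spin-weighted signals restore~\cite{xie,liang}.
The Wigner bilinear network (WBN) of Li et al.~\cite{dpa4} multiplies functions on the rotation group itself.
Their completeness theorem (Supplementary Section~S-1.8 of ref.~\cite{dpa4}) states that this network is universal for continuous equivariant maps and exact for polynomial ones.

Their proof, the only one for this network known to us, translates the WBN back into Clebsch--Gordan products.
It shows by induction that coupling trees span the equivariant polynomials.
It then isolates a single coupling inside a block, using the Wigner product identity, Wigner orthogonality and a nonzero Clebsch--Gordan coefficient, and assembles the trees node by node.

Other universality results rely more directly on averaging.
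Yarotsky~\cite{yarotsky} averages an unconstrained approximant over a compact group, and Ravanbakhsh~\cite{ravanbakhsh} observes for finite groups that a hidden layer carrying the regular representation performs this average implicitly.
Bogatskiy et al.~\cite{bogatskiy} and Dym and Maron~\cite{dym} obtain universality from tensor products, the latter by generating tensor powers and symmetrizing a linear readout.
For induced representations of finite Heisenberg groups, Nguyen and Nguyen~\cite[Proposition~5.4]{nguyen} write equivariant bilinear maps as sums of pointwise products by evaluating at a base point.

Here we prove the completeness theorem in full by averaging twice: (A1) inside a block, which shows that it computes any equivariant quadratic map, and (A2) in the readout, once the blocks have produced the tensor powers of the input.
Step A2 is the argument of refs.~\cite{yarotsky,dym}.
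Our contribution is A1, which carries Ravanbakhsh's observation over to the Wigner bilinear block and so removes Clebsch--Gordan theory from the proof.
No result of the papers above is assumed.

\section{Results}

\subsection{The block as a group average}

A Wigner bilinear block contracts its input with Wigner matrices, multiplies the resulting functions in pairs, and integrates the products against conjugate Wigner matrices.
These stages are usually read as Fourier synthesis, multiplication and Fourier analysis.
They can also be read as two rotations with a quadratic map between them, because contracting $x$ with the $k$-th column of $D^{(l)}(g)$ gives the $k$-th coordinate of $g^{-1}x$.
The product term of a block can thus be made equal to
\[
    \int_{SO(3)} g\,Q(g^{-1}x)\,dg
\]
for any quadratic map $Q$.
If $Q$ is equivariant, the integrand is the constant $Q(x)$ (Lemma~\ref{lem:block}).

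Tensor multiplication is equivariant and quadratic, so $K$ blocks turn $x$ into $1+x+\dots+x^{\otimes 2^K}$.
Every polynomial of degree at most $2^K$ is a linear function of this feature, and averaging that linear function gives the readout (Theorem~\ref{thm:complete}).

\subsection{Comparison with the coupling-tree proof}

Table~\ref{tab:compare} lists what each argument uses.
Both rest on Haar measure, complete reducibility and Weierstrass approximation.
The present proof needs no further theorem.

\begin{table}[ht]
    \centering
    \small
    \caption{Ingredients of the two proofs beyond the three facts they share.}
    \label{tab:compare}
    \smallskip
    \begin{tabular}{@{}p{3.1cm}p{6.3cm}p{4.7cm}@{}}
        \toprule
        \textbf{Task} & \textbf{Li et al.~\cite{dpa4}} & \textbf{This work} \\
        \midrule
        Analyze one block & Wigner product identity, orthogonality, choice of a nonzero coupling coefficient & Unitarity of $D^{(l)}(g)$ \\
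        \addlinespace
        Span the equivariant polynomials & Polarization, Schur's lemma, multiplicity-one coupling rule, induction on trees & Absorbed in the average that the approximation step needs \\
        \addlinespace
        Build the stack & One channel per tree node, induction on tree depth & One doubling formula, independent of the target \\
        \bottomrule
    \end{tabular}
\end{table}

\section{Discussion}

The full-frame WBN is complete because the integral in each block is already a group average.
The proof uses nothing specific to rotations, and it applies to any compact group once the Wigner matrices are replaced by its irreducible unitary representations.
Like the original, it is an existence argument, and the widths it uses are far larger than those of a practical potential.
It also shares the original hypothesis that all frames $|k|\le l$ are kept, which is what makes every coordinate of $g^{-1}x$ available.
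We make no claim about the truncated block deployed in DPA4.

\section{Methods}

\subsection{Notation and standard facts}

The input and output spaces $\cV,\cW$ are finite direct sums of the real irreps $V_l$ of SO(3), and $\cW$ carries any norm.
We treat the real and complex Wigner conventions together.
Let $\FF$ be $\mathbb{R}$ or $\mathbb{C}$, and let $D^{(l)}(g)$ be the corresponding unitary Wigner matrices.
The hidden space $\cH=\bigoplus_{l\le L_{\max}}V_l\otimes\FF^{C}$ has coordinates $x^{(l)}_{m,c}$ with $|m|\le l$ and $1\le c\le C$.
Rotations act on it by
\begin{equation}
    (gx)^{(l)}_{m,c}=\sum_{k}\overline{D^{(l)}_{mk}(g)}\,x^{(l)}_{k,c},
    \qquad\text{so that, by unitarity,}\qquad
    (g^{-1}x)^{(l)}_{k,c}=\sum_{m}D^{(l)}_{mk}(g)\,x^{(l)}_{m,c}.
    \label{eq:action}
\end{equation}
This is the action under which the functions in Eq.~\eqref{eq:synthesis} below transform by left translation, as in ref.~\cite{dpa4}; see also Remark~\ref{rem:conventions}.

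We use three textbook facts (see ref.~\cite{btd} for the first two).
The group SO(3) has a translation-invariant probability measure $dg$.
Each of its finite-dimensional continuous representations over $\FF$ is a direct sum of copies of the $V_l\otimes\FF$.
Finally, a continuous function on a compact subset of a finite-dimensional real vector space is a uniform limit of polynomials.

\subsection{The Wigner bilinear network}

Following ref.~\cite{dpa4}, a \emph{full-frame block} $\cB:\cH\to\cH$ is a map of the form
\begin{align}
    f^{\mathrm{X}}_{a}(g)
        &=\sum_{l,m,k,c}A^{\mathrm{X},(l)}_{k,a,c}\,x^{(l)}_{m,c}\,D^{(l)}_{mk}(g),
        \qquad \mathrm{X}\in\{\mathrm{L},\mathrm{R}\},
        \label{eq:synthesis}\\
    z^{(l)}_{m,k,ab}
        &=(2l+1)\int\overline{D^{(l)}_{mk}(g)}\,f^{\mathrm{L}}_{a}(g)\,f^{\mathrm{R}}_{b}(g)\,dg,
        \label{eq:analysis}\\
    \cB(x)^{(l)}_{m,d}
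        &=\sum_{c}P^{(l)}_{dc}\,x^{(l)}_{m,c}
        +\delta_{l0}\delta_{m0}\,q_d
        +\sum_{k,a,b}B^{(l)}_{d,k,ab}\,z^{(l)}_{m,k,ab}.
        \label{eq:output}
\end{align}
Here $k$ takes all values with $|k|\le l$, the labels $a,b$ run over a finite set of product channels, and $A^{\mathrm{L}},A^{\mathrm{R}},P,q,B$ are free parameters with entries in $\FF$.
We identify $q$ with a vector in the $l=0$ part of $\cH$, which is the subspace of invariant vectors.
A \emph{WBN of depth $K$} is a map
\[
    \cN=\Lread\circ\cB_K\circ\dots\circ\cB_1\circ\Lemb,
\]
where the $\cB_\kappa$ are blocks and the adapters $\Lemb:\cV\to\cH$ and $\Lread:\cH\to\cW$ are equivariant and real-linear.

\subsection{Proof of completeness}

Call a map $Q:\cH\to\cH$ \emph{quadratic} if each of its coordinates is a quadratic form over $\FF$.

\begin{lemma}[One block computes any equivariant quadratic map]
    \label{lem:block}
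    If $Q:\cH\to\cH$ is quadratic and equivariant and $q\in\cH$ is invariant, then $x\mapsto x+q+Q(x)$ is a full-frame block.
\end{lemma}

\begin{proof}
    Label the product channels by the coordinates of $\cH$, writing $y_a=y^{(l)}_{k,c}$ for $a=(l,k,c)$.
    Set $A^{\mathrm{X},(l)}_{k,a,c}=1$ if $a=(l,k,c)$, and $0$ otherwise.
    By Eqs.~\eqref{eq:synthesis} and~\eqref{eq:action},
    \[
        f^{\mathrm{L}}_a(g)=f^{\mathrm{R}}_a(g)=(g^{-1}x)_a .
    \]
    Since $Q$ is quadratic, we can choose $B$ so that
    $Q(y)^{(l)}_{k,d}=(2l+1)\sum_{a,b}B^{(l)}_{d,k,ab}\,y_a y_b$.
    By Eqs.~\eqref{eq:analysis} and~\eqref{eq:action}, the last term of Eq.~\eqref{eq:output} is then
    \begin{equation}
        \int\sum_k\overline{D^{(l)}_{mk}(g)}\;Q(g^{-1}x)^{(l)}_{k,d}\,dg
        =\int\bigl(g\,Q(g^{-1}x)\bigr)^{(l)}_{m,d}\,dg
        =Q(x)^{(l)}_{m,d},
        \label{eq:key}
    \end{equation}
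    where the final equality is the equivariance of $Q$.
    Take each $P^{(l)}$ to be the identity and $q$ to be the bias.
\end{proof}

\begin{theorem}[Completeness of the WBN; Li et al.~\cite{dpa4}]
    \label{thm:complete}
    Given a continuous equivariant map $F:\cV\to\cW$, a compact set $\Omega\subset\cV$ and $\varepsilon>0$, some WBN $\cN$, with suitable $L_{\max}$, $C$ and $K$, satisfies
    \[
        \sup_{x\in\Omega}\|\cN(x)-F(x)\|<\varepsilon .
    \]
    If $F$ is polynomial, some WBN equals $F$ on all of $\cV$.
\end{theorem}

\begin{proof}
    \emph{Step 1 (the blocks compute tensor powers).}
    Fix $K\ge1$ and put $T_j=\cV^{\otimes j}\otimes\FF$, with $T_0=\FF$.
    By complete reducibility, for $L_{\max}$ and $C$ large enough we may identify
    \[
        \cH=T_0\oplus T_1\oplus\dots\oplus T_{2^K}\oplus U
    \]
    as representations, where $U$ collects the unused irreps.
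    Write $t_j$ for the $T_j$-component of $t\in\cH$, and let $\Lemb$ be the inclusion of $\cV$ in $T_1$.
    For $\kappa=1,\dots,K$ and $s=2^{\kappa-1}$, define
    \begin{equation}
        \cB_\kappa(t)=t+q_\kappa+t_s\otimes(t_1+\dots+t_s),
        \label{eq:doubling}
    \end{equation}
    where $q_1=1\in T_0$ and $q_\kappa=0$ for $\kappa>1$.
    Tensor multiplication $T_s\times T_j\to T_{s+j}$ is bilinear and equivariant, so each $\cB_\kappa$ is a block by Lemma~\ref{lem:block}.
    The first block sends $x$ to $1+x+x^{\otimes2}$, and each later one sends $1+x+\dots+x^{\otimes s}$ to $1+x+\dots+x^{\otimes2s}$.
    The stack therefore computes the equivariant map
    \[
        \tau(x)=1+x+x^{\otimes2}+\dots+x^{\otimes2^K}.
    \]

    \emph{Step 2 (the readout averages a polynomial).}
    Let $p:\cV\to\cW$ be any polynomial map, and take $K\ge1$ with $2^K\ge\deg p$.
    Every monomial in $p$ is an entry of one of the tensors in $\tau(x)$, so $p=\Lambda\circ\tau$ for some real-linear $\Lambda:\cH\to\cW$.
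    The map $\Lread=\int g\Lambda g^{-1}\,dg$ is equivariant because $dg$ is invariant.
    With this readout the network is
    \begin{equation}
        \cN(x)=\int g\Lambda g^{-1}\tau(x)\,dg=\int g\,p(g^{-1}x)\,dg .
        \label{eq:network}
    \end{equation}
    Since $F(x)=gF(g^{-1}x)$ for all $g$, it follows that
    \[
        \|\cN(x)-F(x)\|\le M\max_{g}\|(p-F)(g^{-1}x)\|,
    \]
    where $M$ bounds the operator norms of the rotations on $\cW$.
    If $F$ is polynomial, take $p=F$.
    Otherwise, use Weierstrass approximation to choose $p$ with $M\|p-F\|\le\varepsilon/2$ on the compact set $SO(3)\,\Omega$.
\end{proof}

\begin{remark}[Optimal depth]
    For a polynomial of degree $n\ge2$ the proof uses $K=\lceil\log_2 n\rceil$ blocks.
    No smaller depth is possible, since a block has degree at most two and a WBN of depth $K$ thus has degree at most $2^K$.
    Once $\cV$ and $K$ are fixed, only the readout depends on the target.
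\end{remark}

\begin{remark}[Restricted blocks]
    The theorem still holds if only the channel-diagonal products $f^{\mathrm{L}}_ef^{\mathrm{R}}_e$ are formed: use one channel $e=(a,b)$ for each pair in Lemma~\ref{lem:block}.
    It also holds if the number of product channels may not exceed $C$: append hidden channels that stay zero.
    Finally, the integrand in Eq.~\eqref{eq:key} is constant, so the blocks constructed here are unchanged when Eq.~\eqref{eq:analysis} is evaluated by any quadrature rule whose weights sum to one.
\end{remark}

\begin{remark}[Complex conventions]
    \label{rem:conventions}
    One may instead let rotations act on $\cH$ by $D^{(l)}(g)$, without the conjugation.
    In Euler angles the complex Wigner matrices satisfy $\overline{D^{(l)}(\alpha,\beta,\gamma)}=D^{(l)}(-\alpha,\beta,-\gamma)$ for all $l$.
    The two actions therefore consist of the same operators on $\cH$, so Lemma~\ref{lem:block}, and with it the theorem, holds for both.
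    Complex input and output spaces are covered by regarding them as real representations.
\end{remark}

\end{document}
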